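# Optimal Approximation for Fully Dynamic k-Center Clustering with Exactly z Outliers in General Metrics

Claude

*Autonomous unpublished manuscript*

## Abstract

In the *metric $k$-center problem with $z$ outliers*, we choose $k$ centers from a point set $P$ so as to cover all but $z$ points with the smallest possible radius. We study this problem under insertions and deletions of points. Biabani, Hennes, Monemizadeh, and Schmidt gave a $(3+\varepsilon)$-approximation for metrics of bounded doubling dimension and asked about wider classes of metrics. We give a randomized data structure for *arbitrary* metrics that, queried with any $k$ and $z$, returns a $(2+\varepsilon)$-approximation that violates neither budget. Its query time is $O(k+\log(\varepsilon^{-1}\log\Delta))$ and its expected amortized update time is $\tilde O(n/\varepsilon)$, where $n$ bounds $|P|$ and $\Delta$ is the aspect ratio. The ratio is optimal up to $\varepsilon$, and both times are optimal up to logarithmic factors for fixed $\varepsilon$. If $k$ and $z$ are known in advance, the update time is also $\tilde O(k(k+z)/\varepsilon)$. The previous result for general metrics, by Chan, Lattanzi, Sozio, and Wang, has ratio $14+\varepsilon$ and update time $\tilde O((k+z)^2/\varepsilon)$. We also obtain an offline 2-approximation in near-optimal time $\tilde O(n^2)$.

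## 1 Introduction

Data sets that have to be clustered often change continually, and they are rarely free of noise. The $k$-center objective is particularly vulnerable to noise, because one stray point can determine the radius. Charikar, Khuller, Mount, and Narasimhan [11] therefore proposed to discard $z$ *outliers*, and gave a greedy 3-approximation for the resulting $(k,z)$-center problem. The ratio was later improved to 2 by rounding a linear program [9, 14]. No smaller ratio is achievable in polynomial time unless P = NP [16].

Without outliers, a $(2+\varepsilon)$-approximation can be maintained in any metric with $\tilde O(k)$ update time [3]. With outliers, the known dynamic algorithms restrict the metric, discard more than $z$ points, or have a large ratio. None of them reaches $2+\varepsilon$. We show that this ratio is attainable in every metric, with exact budgets.

**Our setting.** Let $(M,d)$ be a metric space in which distances can be evaluated in constant time. The point set is initially empty, and $P_t$ is the set after $t$ insertions and deletions. We know an upper bound $n$ on all $|P_t|$, and bounds $d_{\min}$ and $d_{\max}$ on the nonzero distances. We write $\Delta=d_{\max}/d_{\min}$ and assume $\Delta\ge2$. The update sequence does not depend on our random choices. OPT is the smallest radius with which $k$ points of $P_t$ cover all but at most $z$ points of $P_t$. The notation $\tilde O$ hides factors polylogarithmic in $n$ and $\Delta$.

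Table 1: Fully dynamic algorithms for $(k,z)$-center, for constant $\varepsilon$.

| Year | Ref. | Metric | Outliers | Update time | Approx |
|---|---|---|---|---|---|
| 2022 | [10] | general | $z$ | $\tilde O((k+z)^2)$ | $14+\varepsilon$ |
| 2023 | [7, 18] | doubling | $z$ | $\tilde O(2^{O(\dim)})$ | $3+\varepsilon$ |
| 2024 | [6] | general | $(1+\varepsilon)z$ | $\tilde O(k^6)$ | $4+\varepsilon$ |
| now | Thm 1.1, Cor 1.2 | general | $z$ | $\tilde O(\min\{n,\,k(k+z)\})$ | $2+\varepsilon$ |

**Our result compared to related work.** Biabani, Hennes, Monemizadeh, and Schmidt [7] made the greedy algorithm of [11] dynamic in doubling metrics, with $k$ and $z$ supplied at query time. Their running times are exponential in the doubling dimension, and they ask whether wider classes of metrics can be handled. We support the same queries in all metrics.

**Theorem 1.1** (Main theorem). *Let $(M,d)$ be any metric space and let $0<\varepsilon\le1$. There is a randomized data structure that handles insertions and deletions in expected amortized time $O(\varepsilon^{-1}n\log^6n\log\Delta)$. Given $k\ge1$ and $z\ge0$ at any time $t$, it returns at most $k$ centers from $P_t$ in worst-case time $O(k+\log(\varepsilon^{-1}\log\Delta))$. With high probability, all but at most $z$ points of $P_t$ are within distance $(2+\varepsilon)\mathrm{OPT}$ of these centers.*

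Linear update time cannot be avoided. Take $n$ points at mutual distance $\Delta$, except for one hidden pair at distance 1, and query with $k=1$ and $z=n-2$. Any ratio below $\Delta$ requires finding the pair, which takes $\Omega(n^2)$ distance evaluations (see [13]). More generally, exact budgets force $\Omega(z)$ amortized time [10]. For small budgets we obtain a better bound.

**Corollary 1.2.** *If $k$ and $z$ are fixed in advance, the guarantee of Theorem 1.1 holds with expected amortized update time $O(\varepsilon^{-1}k(k+z)\log^6n\log\Delta)$ and query time $O(k)$.*

The result is also new in the offline setting.

**Corollary 1.3.** *In any $n$-point metric, a 2-approximation for $(k,z)$-center can be found with high probability in expected time $O(n^2\log^5n)$.*

The earlier polynomial-time 2-approximations with exact budgets solve a linear program [9, 14]. Sampling algorithms either violate a budget or need exponentially many trials in $k$ [4, 12]. The dynamic sampling algorithms of [6, 17] also discard more than $z$ points.

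**Random centers.** As in [15], join two points if their distance is at most $r\ge2\,\mathrm{OPT}$. The optimal clusters become cliques. A center inside an optimal cluster covers that cluster, so only centers that are outliers can do harm. For each of them we give up one optimal cluster, and we try to make up for it with outliers that get covered. We sample centers so that the expected number of newly covered outliers is at least $\Lambda$ times the probability of sampling an outlier. Here $\Lambda$ is almost the largest average degree of a subgraph of the uncovered graph.

**Challenges with an exact budget.** A guarantee in expectation is not enough, because losing a single point is a failure. We succeed with constant probability as long as some optimal cluster is noticeably smaller than $\Lambda$, since the gains then outpace the losses by a constant factor.

The hard case is that all remaining optimal clusters have size almost $\Lambda$. In this case the graph is rigid: its large cliques lie in almost disjoint near-cliques, which we call groups. We give two procedures for choosing among the groups, and prove that on every instance one of them loses nothing with constant probability. We cannot observe when the hard case begins, so we run both procedures at a few random checkpoints.

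We use several known tools. These are the Pivot algorithm [1], its stability under updates [8], which is also behind [3], and the periodic rebuilding of sampled layers (see, e.g., [5]). Our groups are in the spirit of the almost-clique decompositions used in graph coloring [2, 19].

## 2 Our data structure

**Threshold graphs and clusters.** Let $R$ consist of $0$ and the values $d_{\min}(1+\varepsilon/2)^i$, for $i\ge0$, up to the first that exceeds $2d_{\max}$. For each $r\in R$ we keep $\Theta(\log n)$ independent copies of the structure below. We now fix one copy.

Every insertion creates a new vertex, which is *live* until it is deleted and *dead* afterwards. Two vertices are adjacent if their distance is at most $r$. In particular, every vertex belongs to its own neighborhood $N[v]$. Let $e(X)=\sum_{v\in X}|N[v]\cap X|$. A set $W$ is *$D$-sparse* if $e(X)\le D|X|$ for all $X\subseteq W$. Cliques in such a set have at most $D$ vertices.

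A *cluster* is a set of live vertices together with a live center that is adjacent to all of them. For a family $\mathcal F$ of disjoint clusters, $\mathrm{top}_k(\mathcal F)$ is the total size of its $k$ largest clusters. Let $m_k$ be the largest number of live vertices in a union of $k$ cliques. Our goal is a family with $\mathrm{top}_k(\mathcal F)\ge m_k$.

**Parameters.** Let $\beta=1/100$. We choose constants $\alpha,\gamma,\theta>0$ in this order, each sufficiently small in terms of the previous ones. Let $L=\lceil20/\theta\rceil$ and $\delta=1/L$. For a sufficiently large constant $C$, set
$$J=C\ln n,\qquad \kappa=1/J,\qquad s_0=1/(Ln^2).$$
We may assume that $n$ exceeds a large constant and that $k\le n$. The notations $O(\alpha)$ and $O(\gamma)$ hide only absolute constants.

**Levels and centers.** Let $\Lambda_j=(1+\delta)^j$ and $D_j=(1+5\delta)\Lambda_j\le(1+\theta/4)\Lambda_j$. There are levels $0,\dots,\ell$, where $\ell=O(\log n)$ is minimal with $\Lambda_\ell>n$. Each level holds a list of centers. $U_j$ is the set of live vertices adjacent to no center of a level above $j$. Level $j$ is built by the following continuous-time process, in which $\rho(X)=\sum_{v\in X}\rho_v$.

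> **Procedure** BuildLevel$(j)$
> 1. Set $\rho_v=L$ for $v\in U_j$ and $\rho_v=0$ otherwise. Start a clock at $s=0$.
> 2. While some $v$ has $\rho(N[v])<\Lambda_j\rho_v$, decrease $\rho_v$ by one. If all weights are zero, return.
> 3. Run the clock until a vertex fires. Each $v$ with $\rho_v>0$ fires at rate $\rho(N[v])$. Meanwhile, *checkpoints* occur independently at rate $J/(s+s_0)$.
> 4. Append the vertex $c$ that fired to the centers. Set $\rho_u=0$ for all $u\in N[c]$, and go to Line 2.

Level $j$ is rebuilt with fresh randomness whenever $t$ is a multiple of the largest power of two not exceeding $\max\{1,\kappa\Lambda_j\}$. Rebuilds proceed from top to bottom. Thus a rebuild is always followed by rebuilds of all lower levels, and at most $\kappa\Lambda_j$ updates have occurred since level $j$ was last built. Deleted centers stay in their lists until the next rebuild.

The lists of levels $\ell,\dots,0$ form the *center sequence*, whose members are pairwise nonadjacent. Each live vertex is assigned to its first adjacent center. Such a center exists, because level 0 is rebuilt after every update and never decreases a weight in Line 2.

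**Checkpoints and groups.** Consider a checkpoint of level $j$, and let $D=D_j$. Let $W_0$ consist of the vertices of $U_j$, at the time of the build, that are adjacent to no center preceding the checkpoint. The set $W$ starts as $W_0$ and receives every newly inserted vertex that is adjacent to no such center. Deleted vertices remain in $W$, so $W$ has at most $\kappa\Lambda_j\le\gamma D$ dead vertices.

The checkpoint stores *groups* $G_1,\dots,G_q\subseteq W$ and pairwise disjoint *seeds* $A_i\subseteq G_i\cap W_0$ with the following properties.

- **(G1)** $|A_i|\ge(1-\gamma)D$ and $|G_i|\le(1+\gamma)D$.
- **(G2)** Every vertex of $G_i$ has at most $\gamma D$ non-neighbors in $G_i$.
- **(G3)** There are at most $\gamma D^2$ edges between $A_i$ and $A_1\cup\dots\cup A_{i-1}$.
- **(G4)** Every clique in $W$ of size at least $(1-\theta)D$ is contained in a group.

A vertex is *private* if it lies in exactly one group, and *shared* if it lies in more. A *hub* is a group with more than $\beta D$ shared vertices. Let $H$ be the graph on $\bigcup_iG_i$ that retains only the edges inside groups.

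**Samples and pivots.** When the checkpoint is created, each group $G_i$ independently *proposes* a vertex $p_i\in A_i$ with probability $\beta$. It draws $p_i$ with relative weight 3 for shared vertices and 2 for private vertices. A proposal is accepted, and called a *sample*, unless it is adjacent to the proposal of an earlier group. Each live vertex that is $H$-adjacent to a sample is *claimed* by the first such sample.

On the unclaimed live vertices of $H$ we maintain the *Pivot clustering*. Every vertex has an independent exponential rank of mean 1, which we view as a time. If a vertex is still uncovered at that time, it becomes a *pivot*, and its uncovered neighbors form its cluster.

**A few lemmas about our data structure.** The proofs are in Appendices A and B.

**Lemma 2.1** (Sparsity). *The vertices that have belonged to $U_j$ since level $j$ was last built form a $D_j$-sparse set. In particular, $W$ is $D$-sparse.*

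**Lemma 2.2** (Groups). *With high probability, we can compute in time $O(nD\log n)$ groups and seeds that satisfy (G1)–(G4) until the next rebuild. The groups of a new vertex are found in time $O(n)$, and the groups of an existing vertex never change.*

**Lemma 2.3** (Pivot). *The Pivot clustering of any graph has the following properties.*

*(a) For every vertex set $S$, the clusters whose pivot is in $S$ have expected total size $|S|$.*

*(b) Adding or removing a vertex changes the set of pivots by at most one vertex in expectation. The same holds for the set of vertices that are uncovered at any fixed time.*

**Lemma 2.4** (Update time). *One copy, together with its candidate families from Section 3, can be maintained in expected amortized time $O(n\log^5n)$.*

## 3 Our algorithm

**Overview.** After every update we run two procedures at each checkpoint. The first removes all overlaps between groups by placing centers in them. In this procedure, a group is *open* while at most $\beta D$ of its vertices are covered, and *closed* afterwards.

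> **Procedure** Separate
> 1. Start with all vertices of $W$ uncovered.
> 2. Let $Q$ be the set of live uncovered vertices that lie in at least two open groups. While $Q\neq\emptyset$, pick $u\in Q$ uniformly. Cover its live uncovered neighbors in the open groups containing $u$. They form the cluster of $u$.
> 3. In each open group, draw $\Theta(\log n)$ live vertices uniformly. Take the one with the most live uncovered neighbors in the group, and make these neighbors its cluster.

The second procedure lets one center serve several groups. A *bundle* is a set of at least two non-hub groups with a common live vertex, called its center. The *excess* of a collection of disjoint bundles is the number of their groups minus the number of bundles.

> **Procedure** Merge$(y)$
> 1. Start with the clusters of the samples and the Pivot clusters.
> 2. Scan the live vertices. Whenever one lies in at least two non-hub groups that are not yet bundled, bundle all these groups.
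> 3. If the excess is above $y$, remove bundles and groups until it equals $y$.
> 4. For each bundle, move the live private vertices of its groups that are adjacent to its center into a new cluster.

Each checkpoint contributes *candidate families*. Each of them consists of the clusters of the centers preceding the checkpoint, together with the output of Separate or of Merge$(y)$, where $y$ is zero or a power of two up to $n$. The clusters of the whole center sequence form one more candidate family. Sets with a dead center are omitted.

For every $k$ and $r$, we store the candidate family with the largest $\mathrm{top}_k$ among all copies of radius at most $r$.

> **Algorithm 1:** FindCenters$(k,z)$
> 1. By binary search, find the smallest $r\in R$ whose stored family has $\mathrm{top}_k\ge|P_t|-z$.
> 2. Return the centers of its $k$ largest clusters. If there is no such $r$, return any point.

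**Analysis.** Fix a time $t$, a value $k$, and one copy. The first lemma turns a bound in expectation into an exact one. It is proved in Appendix B.

**Lemma 3.1** (Gains outpace losses). *Consider a finite random process whose $i$-th step has a scale $\lambda_i>0$, an indicator $o_i\in\{0,1\}$, and a gain $g_i\in[0,L\lambda_i]$. Suppose that $\lambda_i$ is determined by the past and nonincreasing, and that $\mathbb E[g_i\mid\text{past}]\ge\lambda_i\mathbb E[o_i\mid\text{past}]$. Then, with probability at least a constant $p_0=p_0(\theta)>0$, every prefix of the process satisfies $\sum g_i\ge(1-\theta/4)\sum\lambda_io_i$.*

We next reduce to the case that all cliques have almost the largest possible size.

**Lemma 3.2** (Reaching a good checkpoint). *With probability at least $p_0/2$, one of the following holds.*

1. *The clusters of the center sequence satisfy $\mathrm{top}_k\ge m_k$.*
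2. *For some $k'\ge1$, there is a checkpoint preceded by exactly $k-k'$ centers, all live, whose set $W$ contains $k'$ disjoint cliques of live vertices, each of size at least $(1-\theta)D$. These cliques and the clusters of those centers have total size at least $m_k$.*

*Proof.* Choose $k$ disjoint, possibly empty, cliques of live vertices with total size $m_k$, and call them *targets*. We replay the latest builds of levels $\ell,\dots,0$. The updates are fixed in advance, so each build is a fresh run of BuildLevel given the higher levels.

A vertex is covered once it is adjacent to a replayed center. The *residual* of a target is its number of uncovered vertices. Initially all targets are *active*. An *outlier* is a live uncovered vertex in no active target.

If the next center lies in an active target, that target is fully covered and we deactivate it. If the next center is an outlier, we call the step an *outlier step* and deactivate an active target of smallest residual. The *surplus* is the number of covered live vertices, plus the residuals of the active targets, minus $m_k$. It starts at zero, grows by one for each covered outlier, and falls by the residual of each deactivated target.

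A state in level $j$ is *tight* if all active targets have residual at least $(1-\theta)D_j$. An outlier step loses at most $(1-\theta)D_j$ if the state is not tight. By Lemma 2.1, it never loses more than $D_j$.

We stop when no target is active, when a checkpoint occurs in a tight state, or when the sequence ends. In the last case all live vertices are covered. It therefore suffices to show that no center is dead and that the surplus is nonnegative when we stop.

*No center is dead.* Let $V^+$ be the set of vertices of positive weight. In Line 3 of BuildLevel, a vertex $v\in V^+$ fires at rate $\rho(N[v])$, and it is covered at rate
$$\sum_{u\in N[v]\cap V^+}\rho(N[u])\ \ge\ \Lambda_j\,\rho(N[v]).$$
So $v$ becomes a center of level $j$ with probability at most $1/\Lambda_j$. At most $\kappa\Lambda_j$ vertices have died since that level was built. Hence some center is dead with probability at most $\kappa(\ell+1)\le p_0/8$.

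*Gains.* Let $O$ be the current set of outliers, and let $a(u)=|N[u]\cap O\cap V^+|$. If $u$ fires, define the gain as $g=\min\{L\Lambda_j,a(u)\}$. We claim that
$$\rho(N[u])\cdot\min\{L\Lambda_j,a(u)\}\ \ge\ \Lambda_j\,\rho_u\,a(u).$$
If the minimum is $a(u)$, this follows from $\rho(N[u])\ge\Lambda_j\rho_u$. Otherwise it follows from $\rho(N[u])\ge a(u)$ and $L\ge\rho_u$.

Moreover, $\sum_u\rho_ua(u)=\sum_{v\in O\cap V^+}\rho(N[v])$ is the total firing rate of the outliers. So Lemma 3.1 applies with scale $\Lambda_j$. Write $D(i)$ for the value of $D_j$ at the $i$-th outlier step. With probability at least $p_0$, the number of covered outliers is at least
$$\frac{1-\theta/4}{1+\theta/4}\sum_iD(i)\ \ge\ (1-\theta/2)\sum_iD(i).\tag{1}$$

*Few outlier steps are tight.* For a fixed set $X$, let $F_X(s)$ be its total firing rate at time $s$ of a level, and let $N_X(s)$ count its firings in that level so far. Then $2^{-N_X(s)}\exp(\frac12\int_0^sF_X)$ is a nonnegative martingale, and $F_X$ is nonincreasing. By the maximal inequality, with probability at least $1-n^{-5}$,
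$$sF_X(s)\le2N_X(s)+10\ln n\quad\text{for all }s.$$
Apply this in every level to each target and to the initial set of outliers.

After $b$ outlier steps, $O$ is contained in the union of the initial set of outliers and $b$ targets. The former has fired at most $b$ times, and each target at most once. Also $s_0F_O(s)\le1$. So with probability at least $1-p_0/8$, we have throughout
$$F_O(s)\ \le\ \frac{15(b+1)\ln n}{s+s_0}.\tag{2}$$

Give the $i$-th outlier step a penalty of $1/i$ if it is taken in a tight state satisfying (2). In such a state, penalty accrues at expected rate at most $15\ln n/(s+s_0)$, while a checkpoint stops the replay at rate $J/(s+s_0)$. The replay stops only once, so the expected total penalty is at most $15\ln n/J=15/C$.

Hence the total penalty is below $1/2$ with probability at least $1-p_0/8$. If this and (2) hold, then for every $b$ fewer than half of the first $b$ outlier steps are tight. Since $D(i)$ is nonincreasing, the tight steps contribute at most half of $\sum_iD(i)$. The total loss is therefore at most $(1-\theta/2)\sum_iD(i)$, and by (1) the surplus is nonnegative. ∎

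From now on, fix a checkpoint as in the second case of Lemma 3.2, and condition on groups that satisfy (G1)–(G4). The proposals, the ranks, and the choices of Separate are independent of this conditioning. The *targets* are now the $k'$ cliques from that case. Let $m'\le k'D$ be their total size.

By (G1) and (G4), each target lies in exactly one group, and no group contains two targets. A group is *occupied* if it contains a target. It is *spare* if it is unoccupied and has at most $\alpha D$ shared vertices. We define three numbers:

- $\sigma$ is the number of spare groups;
- $h$ is the number of occupied hubs;
- $x$ is the largest excess of a collection of disjoint bundles.

Separate may destroy targets, and it needs spare groups to replace them. If it could run out of spare groups, then there is enough overlap for Merge to succeed.

**Lemma 3.3** (Many spare groups). *If $h+x\le\sigma$, the output of Separate has $\mathrm{top}_{k'}\ge m'$ with probability at least $p_0/2$.*

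*Proof.* A target is active while its group is open, and an outlier is a live uncovered vertex in no active target. By (G1) and (G2), a center closes every open group that contains it. This is the only way for a private vertex to be covered in Line 2, and hence the only way for a non-hub to close.

When an occupied group closes, its target is *hit* if it contains the center of that step, and *abandoned* otherwise. A hit target is fully covered. An abandoned target has residual at most $(1+\gamma-\beta)D$, which is less than $w:=(1-2\alpha)D$.

Let $T$ be the minimum of $k'$ and the number of steps in Line 2, and consider the first $T$ steps. Suppose that $b$ of them pick an outlier, and that they abandon $a$ targets. Let
$$\Gamma=\#\{\text{covered outliers}\}+\sum_{\text{abandoned targets}}(w-\text{residual}),$$
where residuals are measured at the moment of abandonment.

*Claim. With probability at least $p_0$, we have $\Gamma\ge bD$.*

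*Proof.* Before a step, fix for each $v\in Q$ two open groups containing it. For an outlier $v\in Q$ and one of its two groups $G_i$, we define a value $f_i(v)$.

- If $G_i$ is occupied, let $f_i(v)=w-\gamma D$. Picking $v$ abandons the target of $G_i$ with residual at most $\gamma D$.
- Otherwise, let $f_i(v)$ count the live uncovered neighbors of $v$ in $A_i\setminus Q$. They lie in no other open group, so they are outliers, and picking $v$ covers them.

For $u\in Q$, let $g(u)$ be the sum of two terms. The first is the sum of the two values $f_i(u)$ if $u$ is an outlier, and zero otherwise. The second is the number of outliers in $Q\cap N[u]\cap G_i$ if $u$ lies in the seed of an open group $G_i$, and zero otherwise. Picking $u$ increases $\Gamma$ by at least $g(u)$, and $g(u)\le4D$.

Now sum $g(u)$ over $u\in Q$. Consider an outlier $v\in Q$ and one of its two groups $G_i$. If $G_i$ is occupied, this pair contributes $w-\gamma D$. Otherwise it contributes one for every live uncovered neighbor of $v$ in $A_i$: through $f_i(v)$ if the neighbor is outside $Q$, and through the neighbor's second term if it is in $Q$. There are at least $(1-\beta-3\gamma)D$ such neighbors.

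The seeds are disjoint, so nothing is counted twice. Thus $\sum_{u\in Q}g(u)$ is at least $1.5D$ times the number of outliers in $Q$. Lemma 3.1 with scale $1.5D$ proves the claim. ◁

Suppose that $\sigma'$ spare groups have closed. The number of closed occupied groups is $T-b+a$, and at most $h$ of them are hubs. The non-hubs that close in one step all contain its center, so at most $T+x$ non-hubs have closed. Hence $T-b+a+\sigma'\le h+T+x$, which gives $a-b\le\sigma-\sigma'$. So at least $a-b$ spare groups are still open.

There are $k'-T+b-a$ active targets, and we may select $k'-T$ further clusters. If $T<k'$, then Line 2 has ended, and the live uncovered parts of the open groups are disjoint. With high probability, Line 3 draws a vertex from every active target, so the cluster of its group is at least as large as its residual. The cluster of an open spare group has at least $(1-\alpha-3\gamma)D\ge w$ vertices.

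If $a\le b$, which is always so when $T=k'$, select the clusters for all but $b-a$ active targets. Each omitted target costs at most $D$. If $a>b$, select the clusters for all active targets and for $a-b$ open spare groups. Together with the first $T$ clusters, both choices have total size at least $m'+\Gamma-bD$. The claim completes the proof. ∎

**Lemma 3.4** (Few spare groups). *If $h+x>\sigma$, then for one of the values $y$ that we try, the output of Merge$(y)$ has $\mathrm{top}_{k'}\ge m'$ with probability at least $\alpha\beta/5$.*

*Proof.* Here an outlier is a live vertex of $H$ outside the targets, and $z'$ is their number. The residual of a target is its number of unclaimed vertices. We will define an integer $b\ge0$ and select at most $k'+b$ clusters. Let
$$Y=\#\{\text{vertices in selected clusters}\}-bD-m'.$$

If $Y\ge0$, then $\mathrm{top}_{k'}\ge m'$. To see this, discard the smallest selected clusters until at most $k'$ remain. Either each discarded cluster has size at most $D$, or the remaining ones have total size above $k'D\ge m'$.

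We always have $Y\le z'$, and we will show that $\mathbb E[Y]\ge\alpha\beta z'/4$. Markov's inequality for $z'-Y$ then gives $\Pr[Y\ge0]\ge\alpha\beta/4$. (If $z'=0$, then $Y=0$ almost surely.)

Each vertex $v$ is proposed with probability $q_v\le2\beta/D$, so some sample is dead with probability $O(\gamma)$. In $Y$, we count the vertices claimed by dead samples without charging for their clusters. Excluding these outcomes leaves a success probability of at least $\alpha\beta/5$.

By (G3), (G2), and (G1), respectively, each of the following events has probability $O(\gamma)$:

- $G_i$ makes a proposal that is rejected;
- $G_i$ proposes a non-neighbor of a given vertex of $G_i$;
- another group proposes a vertex of $G_i$.

*The basic selection.* Select the clusters of all samples. A sample inside a target *retires* that target, whose residual is zero. An outlier sample $p_i$ retires the target of $G_i$, if there is one and it contains no sample. Its residual is then at most $\gamma D$. Every other outlier sample increases $b$ by one. Each unretired target contains at most one pivot, and we select the cluster of that pivot.

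By Lemma 2.3(a), given the proposals, the selected Pivot clusters have expected total size equal to the sum of the residuals of the unretired targets. Therefore
$$\mathbb E[Y]=\mathbb E\Big[\#\{\text{claimed outliers}\}-\sum_{\text{retired targets}}\text{residual}-bD\Big].\tag{3}$$

We split (3) among the outliers. An outlier $v$ contributes its probability of being claimed, which is at least $\beta-O(\gamma)$, minus its expected cost as a sample, which is at most $q_vD$. There are four cases.

- *$v$ is shared.* It is claimed with probability at least $2\beta-\beta^2-O(\gamma)$, and $q_vD\le1.5\beta+O(\gamma)$.
- *$v$ is private to an occupied group.* As a sample it costs at most $\gamma D$, unless another group proposes a vertex of this group. That event is independent of proposing $v$, so the expected cost is $O(\gamma)$.
- *$v$ is private to an unoccupied group that is not spare.* The seed has at least $(\alpha-2\gamma)D$ shared vertices. Hence $q_vD\le2\beta/(2+\alpha-4\gamma)\le\beta(1-\alpha/3)$.
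- *$v$ is private to a spare group.* Then $q_vD\le\beta+O(\gamma)$.

The contribution is at least $\alpha\beta/4$ in the first three cases. It is at least $-O(\gamma)$ in the last case, which applies to at most $2\sigma D$ vertices. Thus
$$\mathbb E[Y]\ge\alpha\beta z'/4-O(\alpha)\,\sigma D.$$

If $\sigma=0$, we are done with $y=0$. Otherwise it suffices to raise $\mathbb E[Y]$ by $\beta^2\sigma D/4$. We do this by retiring more targets and selecting other clusters. Which targets we retire will depend only on the proposals, so (3) remains valid with an extra term for the added vertices.

*Yields.* A group is *untouched* if it contains no proposed vertex. This has probability at least $1-\beta-O(\gamma)$. Consider an untouched group with at most $\eta D$ shared vertices, where $\eta\le\beta$. Its private vertices are unclaimed.

With probability at least $1-\eta-O(\gamma)$, its unclaimed live vertex of smallest rank is private. That vertex is then a pivot, and its cluster contains at least $(1-\eta-3\gamma)D$ private vertices of the group. Call these vertices the *yield* of the group. In all other cases the yield is empty.

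So an untouched group has expected yield at least $(1-2\eta-O(\gamma))D$. If the group is unoccupied or its target is retired, the yield is disjoint from the clusters selected above.

*Case 1: $h>\sigma/2$.* Take $y=0$, and pair $\lceil\sigma/2\rceil$ occupied hubs with distinct spare groups. Whenever both groups of a pair are untouched, retire the target of the hub and select the cluster containing the yield of the spare group. Given the proposals, the expected gain is at least the number of claimed vertices of the target, minus $O(\alpha)D$.

The target has at least $(\beta-2\gamma)D$ shared vertices, of which at most $\alpha D$ lie in the spare group. Each of the others lies in a third group. With probability at least $\beta(1-\beta)^2-O(\gamma)$, that third group has a sample adjacent to the vertex while both paired groups are untouched. Each pair therefore gains at least $\beta^2D/2$ in expectation, as required.

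*Case 2: $x>\sigma/2$.* Line 2 of Merge leaves at most one group of any bundle unbundled. So it bundles at least $x$ groups, and reaches excess at least $x/2>\sigma/4$. Let $y\ge1$ be the smallest power of two with $y\ge\sigma/8$. After Line 3 the excess is exactly $y$.

Consider a bundle with $\mu$ groups. Let $\nu$ be its number of occupied groups, or 1 if it has none. Assign to it $\nu-1$ spare groups that lie in no bundle, using different groups for different bundles. This is possible for the following reason. For $\sigma\ge2$, each bundle contains or needs at most $\mu$ spare groups in total, and $\sum\mu\le2y\le\sigma$. For $\sigma=1$, there is a single bundle of two groups, and it needs a spare group only if both are occupied.

Select the new cluster of the bundle, and the clusters containing the yields of its assigned spare groups. Retire the targets of its untouched groups, and increase $b$ by $\nu$ minus the number of these targets. This costs at most $\nu D$. Line 4 only moves vertices into selected clusters, so it loses none.

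By (G2), the new cluster contains all but $\gamma D$ vertices of the yield of each group in the bundle. So each of the $\mu+\nu-1$ groups involved adds at least $0.9D$ new vertices in expectation. Since $\nu\le\mu\le2(\mu-1)$, the net gain is at least
$$0.9(\mu+\nu-1)D-\nu D\ \ge\ 0.7(\mu-1)D.$$
Summing over the bundles gives $0.7yD\ge\beta^2\sigma D/4$. ∎

Lemma 2.2 and Lemmas 3.2–3.4 together give the following.

**Lemma 3.5** (Coverage guarantee). *At any fixed time and for any $k$, with probability at least an absolute positive constant, some candidate family of a given copy satisfies $\mathrm{top}_k\ge m_k$.*

## 4 Conclusion

We showed that a $(2+\varepsilon)$-approximation for $k$-center with exactly $z$ outliers can be maintained in every metric space. When $k$ and $z$ are part of the query, our update and query times are optimal up to logarithmic factors. For fixed budgets, the update time is near-optimal when $k$ is polylogarithmic or $z$ is a constant fraction of $n$. In general, a gap remains between our bound $\tilde O(\min\{n,k(k+z)\})$ and the lower bound $\Omega(k+z)$ [3, 10]. Our analysis also requires an oblivious adversary, and we leave the adaptive case open.

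## References

[1] N. Ailon, M. Charikar, A. Newman. Aggregating inconsistent information: ranking and clustering. *J. ACM*, 2008.

[2] S. Assadi, Y. Chen, S. Khanna. Sublinear algorithms for $(\Delta+1)$ vertex coloring. *SODA*, 2019.

[3] M. Bateni, H. Esfandiari, H. Fichtenberger, M. Henzinger, R. Jayaram, V. Mirrokni, A. Wiese. Optimal fully dynamic $k$-center clustering for adaptive and oblivious adversaries. *SODA*, 2023.

[4] A. Bhaskara, S. Vadgama, H. Xu. Greedy sampling for approximate clustering in the presence of outliers. *NeurIPS*, 2019.

[5] S. Bhattacharya, M. Costa, S. Lattanzi, N. Parotsidis. Fully dynamic $k$-clustering in $\tilde O(k)$ update time. *NeurIPS*, 2023.

[6] L. Biabani, A. Hennes, D. La Gordt Dillie, M. Monemizadeh, M. Schmidt. Improved guarantees for fully dynamic $k$-center clustering with outliers in general metric spaces. *NeurIPS*, 2024.

[7] L. Biabani, A. Hennes, M. Monemizadeh, M. Schmidt. Faster query times for fully dynamic $k$-center clustering with outliers. *NeurIPS*, 2023.

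[8] K. Censor-Hillel, E. Haramaty, Z. Karnin. Optimal dynamic distributed MIS. *PODC*, 2016.

[9] D. Chakrabarty, P. Goyal, R. Krishnaswamy. The non-uniform $k$-center problem. *ICALP*, 2016.

[10] T.-H. H. Chan, S. Lattanzi, M. Sozio, B. Wang. Fully dynamic $k$-center clustering with outliers. *COCOON*, 2022.

[11] M. Charikar, S. Khuller, D. Mount, G. Narasimhan. Algorithms for facility location problems with outliers. *SODA*, 2001.

[12] H. Ding, H. Yu, Z. Wang. Greedy strategy works for $k$-center clustering with outliers and coreset construction. *ESA*, 2019.

[13] C. Grunau, V. Rozhoň. Adapting $k$-means algorithms for outliers. *ICML*, 2022.

[14] D. Harris, T. Pensyl, A. Srinivasan, K. Trinh. A lottery model for center-type problems with outliers. *APPROX*, 2017.

[15] D. Hochbaum, D. Shmoys. A unified approach to approximation algorithms for bottleneck problems. *J. ACM*, 1986.

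[16] W.-L. Hsu, G. Nemhauser. Easy and hard bottleneck location problems. *Discrete Applied Mathematics*, 1979.

[17] New algorithms for fully-dynamic $k$-center with outliers. *ICML*, 2026.

[18] P. Pellizzoni, A. Pietracaprina, G. Pucci. Fully dynamic clustering and diversity maximization in doubling metrics. *WADS*, 2023.

[19] B. Reed. $\omega$, $\Delta$, and $\chi$. *J. Graph Theory*, 1998.

## A Maintaining the data structure

### A.1 Finding the groups

*Proof of Lemma 2.2.* Let $\eta=\sqrt\theta$. We prove (G1)–(G3) with $O(\eta)$ in place of $\gamma$, where the hidden constants are absolute. This suffices by the choice of $\theta$.

**Dense sets.** Repeatedly remove from $W_0$ a vertex $v$ with the fewest remaining neighbors, and let $B_v$ be the set of these neighbors, including $v$. By sparsity, $|B_v|\le D$.

Estimate $e(B_v)$ to within $\theta D^2$ from $O(\log n)$ random pairs. With high probability all estimates are accurate, which we assume from now on. Call $B_v$ *dense* if its estimate is at least $(1-5\theta)D^2$. A dense set $B$ has $e(B)\ge(1-6\theta)D^2$, and hence $|B|\ge(1-6\theta)D$.

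If two dense sets $B,B'$ have $a$ common vertices, then
$$2(1-6\theta)D^2-a^2\ \le\ e(B\cup B')\ \le\ D(2D-a).$$
So $a(D-a)\le12\theta D^2$. It follows that $a\le24\theta D$ or $a\ge(1-24\theta)D$. In the latter case we call the two sets *close*.

**Groups.** Scan the dense sets, and keep each one that is not close to a set kept earlier. A kept set $B$ defines the group
$$G(B)=\{u\in W:\ |N[u]\cap B|\ge(1-\eta)D\}.$$

Since $\sum_{u\in B}(D-|N[u]\cap B|)\le6\theta D^2$, at most $6\eta D$ vertices of $B$ lie outside $G(B)$. For $Z=G(B)\setminus B$, sparsity gives $e(B)+2(1-\eta)D|Z|\le D(D+|Z|)$, so $|Z|\le7\theta D$. This proves (G2), and shows that both $G(B)$ and $G(B)\cap W_0$ have size $(1\pm O(\eta))D$. It also shows that two groups have at most $38\theta D$ common vertices.

For (G4), let $K\subseteq W$ be a clique of size at least $(1-\theta)D$. Then $|K\cap W_0|\ge(1-2\theta)D$, and $K\cap W_0\subseteq B_v$ for its first removed vertex $v$. So $B_v$ is dense, and it is equal or close to a kept set $B$. Hence $|K\cap B|\ge(1-26\theta)D\ge(1-\eta)D$, which gives $K\subseteq G(B)$.

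**Seeds.** For this step, restrict the groups to $W_0$. We claim that, for a large absolute constant $c$, every nonempty collection of groups has a member with at most $c\eta D$ vertices in other members.

Suppose not, and let $X$ be the union of the collection. Call a vertex *single* if it lies in only one member, and *multiple* otherwise. A multiple vertex has at least $1.9D$ neighbors in $X$. If $a$ of them are single, its degree is therefore at least $0.6\cdot1.9D+0.4a>D+0.4a$. A single vertex has degree at least $(1-O(\eta))D$, and at least $(c-O(1))\eta D$ multiple neighbors.

Move $0.4$ units of degree along every edge from a multiple vertex to a single vertex. Every vertex is left with more than $D$. So $e(X)>D|X|$, a contradiction.

Now repeatedly remove a group given by the claim. Its seed consists of its vertices that lie in no remaining group. The seeds are disjoint and satisfy (G1). In particular, $\sum_i|G_i|=O(n)$.

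**Order.** Each seed satisfies $e(A_i)\ge(1-O(\eta))D|A_i|$. By sparsity, any $p$ seeds have $O(\eta)D^2p$ edges between them, so one of them has $O(\eta)D^2$ edges to the others. Place it last and repeat. This gives (G3).

**Running time.** The set $W_0$ spans at most $nD$ edges. The removal orders take $O(nD\log n)$ time with priority queues.

To compute $G(B)\cap W_0$, scan the adjacency lists of the $\lceil|B|/2\rceil$ vertices of $B$ with the smallest degrees. Every member of $G(B)\cap W_0$ occurs at least $D/4$ times, and we test each vertex that occurs this often in time $O(D)$. The eventual seed contains more than half of $B$, so the cost is at most a constant times the total degree of the seed. Over all groups this is $O(nD)$.

If $B_v$ is close to a kept set $B$, then $v\in G(B)$. So we compare $B_v$ only with the sets whose groups contain $v$. This takes $O(D\sum_i|G_i|)=O(nD)$ time overall. Finally, a new vertex is compared with all kept sets, which have total size $O(n)$. ∎

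The estimates fail with arbitrarily small inverse-polynomial probability. If the construction then gets stuck, we discard the checkpoint. Failures have a negligible effect on the expected running time.

### A.2 Insertion and deletion

*Proof of Lemma 2.4.* A build has at most $n$ firings, each with expected waiting time at most 1. Its expected number of checkpoints is therefore at most $J\ln(1+n/s_0)=O(\log^2n)$.

**Rebuilds.** We keep adjacency lists for every $U_j$. By Lemma 2.1, they have size $O(nD_j)$. In BuildLevel$(j)$, each weight changes at most $L$ times. So maintaining the sums $\rho(N[v])$ and a sampling tree takes $O(nD_j\log n)$ time. Within the same bound we obtain the assignments to centers and the lists for $U_{j-1}$.

Each checkpoint takes $O(nD_j\log n)$ time. This includes its groups, the graph $H$, which has at most $\sum_i|G_i|^2=O(nD_j)$ edges, the samples, and the Pivot clustering. A rebuild thus has expected cost $O(nD_j\log^3n)$, and it occurs once in $\Omega(\kappa\Lambda_j)$ updates. Over all levels, the amortized cost is $O(n\log^5n)$.

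**Updates between rebuilds.** An update changes the adjacency lists and assignments in time $O(n)$ per level. It changes the groups and claims in time $O(n)$ per checkpoint.

For the Pivot clustering, each vertex stores its adjacent pivots in a search tree ordered by rank. We repeatedly correct the vertex of smallest rank whose pivot status is inconsistent with its earlier neighbors. Each correction is final and costs $O(n\log n)$. By Lemma 2.3(b), the expected number of corrections is $O(1)$.

**Candidate families.** In Separate, the set $Q$ only shrinks, so we can sample from it by scanning a random permutation. We keep the number of open groups of each vertex and the number of covered vertices of each group. Each group closes once and each vertex is covered once. Line 2 thus takes $O(\sum_i|G_i|)=O(n)$ time, and Line 3 takes $O(n\log n)$ time.

Each of the $O(\log n)$ calls to Merge takes $O(n)$ time. So does bucket-sorting a family and computing all its values $\mathrm{top}_k$. There are $O(\log^3n)$ checkpoints in expectation, so the work outside rebuilds is $O(n\log^4n)$ per update. ∎

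## B Omitted proofs

*Proof of Lemma 2.1.* For $j=\ell$, the set has at most $n+\kappa\Lambda_\ell\le D_\ell$ vertices. Let $j<\ell$ and $\Lambda=\Lambda_{j+1}$. Take any set $X$ of vertices that took part in the last build of level $j+1$ and remained uncovered. Their weights fell from $L$ to 0 by decrements in Line 2 alone. Consider
$$\Phi=\sum_{v\in X}\rho_v\,\rho(N[v]\cap X)-\Lambda\sum_{v\in X}\rho_v^2 .$$
It starts at $L^2(e(X)-\Lambda|X|)$ and ends at 0. Decrementing $\rho_v$ for $v\in X$ changes it by
$$2\big(\Lambda\rho_v-\rho(N[v]\cap X)\big)+1-\Lambda\ \ge\ -\Lambda .$$
There are $L|X|$ such decrements, so $e(X)\le(1+\delta)\Lambda|X|$.

At most $\kappa\Lambda\le\delta\Lambda$ vertices have been inserted since that build. They contribute at most $2\delta\Lambda|X|$ to $e(X)$ for any set $X$. Finally, $(1+3\delta)\Lambda_{j+1}\le D_j$. ∎

*Proof of Lemma 2.3.* By memorylessness, every uncovered vertex becomes a pivot at rate 1.

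(a) Let $u$ and $v$ be adjacent, possibly equal. The probability that $v$ joins the cluster of $u$ is
$$\int_0^\infty\Pr[u\text{ and }v\text{ are uncovered at time }s]\,ds,$$
which is symmetric in $u$ and $v$. Summing over $v$, the expected size of the cluster of $u$, taken as zero if $u$ is not a pivot, equals the probability that $u$ joins some cluster. This probability is 1.

(b) The statement about pivots is due to [8]. We give a short proof of both statements. Run the process with and without the extra vertex, using the same ranks. Let $Z_s$ contain the vertices that are uncovered at time $s$ in exactly one run, so $|Z_0|=1$.

Consider an edge between $u\in Z_s$ and a vertex $v$ that is uncovered in both runs. At rate 1, $u$ becomes a pivot and moves $v$ into $Z_s$. At rate 1, $v$ becomes a pivot and removes $u$ from $Z_s$. These effects cancel in expectation, and vertices enter $Z_s$ in no other way. In addition, each $u\in Z_s$ leaves at rate 1 by becoming a pivot.

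Hence $\mathbb E|Z_s|\le e^{-s}$. Pivots that belong to only one run appear at rate $|Z_s|$, so their expected number is at most 1. ∎

*Proof of Lemma 3.1.* Let $a=\theta/8$ and $\mu=a/(2L)$. Put $X_i=g_i-(1-a)\lambda_io_i$ and $S_i=X_1+\dots+X_i$. We have $|X_i|\le L\lambda_i$. Given the past, $\mathbb E[X_i]\ge a\,\mathbb E[g_i]$ and $\mathbb E[X_i^2]\le2L\lambda_i\,\mathbb E[g_i]$. Since $e^{-u}\le1-u+u^2$ for $|u|\le1$, it follows that
$$\mathbb E[e^{-\mu X_i/\lambda}\mid\text{past}]\le1\quad\text{for every }\lambda\ge\lambda_i.$$

Let $f$ be the first index with $o_f=1$, or $\infty$ if there is none, and let $\hat\lambda_i=\lambda_{\min\{i,f\}}\ge\lambda_i$. This value is determined by the past. It can be smaller than $\hat\lambda_{i-1}$ only if $i\le f$, and then $S_{i-1}\ge0$. So $\exp(-\mu S_i/\hat\lambda_i)$ is a nonnegative supermartingale that starts at 1.

If the claimed inequality fails after step $i$, then $i\ge f$ and $S_i<-a\lambda_f$. The supermartingale then exceeds $e^{\mu a}$, which happens with probability at most $e^{-\mu a}$. Take $p_0=1-e^{-\mu a}$. ∎

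**Proof of Theorem 1.1.** There is a radius $r\in R$ with $2\,\mathrm{OPT}\le r\le(2+\varepsilon)\mathrm{OPT}$. By the triangle inequality, the optimal clusters are cliques for this radius, so $m_k\ge|P_t|-z$. By Lemma 3.5, with high probability one of its $\Theta(\log n)$ copies has a candidate family with $\mathrm{top}_k\ge|P_t|-z$. FindCenters then returns the live centers of at most $k$ disjoint clusters, of radius at most $r$, that miss at most $z$ points.

There are $O(\varepsilon^{-1}\log\Delta\log n)$ copies in total, so Lemma 2.4 gives the update time. This includes finding the stored family for every $k$ and $r$. A query performs a binary search on $R$ and reads at most $k$ centers. ∎

**Proof of Corollary 1.2.** In front of each copy, run Pivot on the threshold graph of $P_t$, with independent ranks, up to time $s^*=1/(4(z+1))$. Let $U$ be the set of vertices that remain uncovered, and let $n'=17k(z+1)$. The copy is given capacity $O(n')$.

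Whenever there are $k_0\le k$ pivots and $|U|\le n'$, we bring the point set of the copy to $U$, performing deletions first. We then combine the pivots with the $k-k_0$ largest clusters of its best candidate family. Among all such solutions that miss at most $z$ points, we store one of smallest radius.

*Correctness.* Let $r\ge2\,\mathrm{OPT}$. With probability at least $3/4$, no outlier of a fixed optimal solution has rank at most $s^*$. Then the pivots lie in distinct optimal clusters and cover them. So $k_0\le k$, and $k-k_0$ cliques contain all but at most $z$ vertices of $U$.

A clique $K$ contains at most one pivot, and each vertex of $K\cap U$ has been eligible to become a pivot, at rate 1, for time $s^*$. Hence $\mathbb E|K\cap U|\le1/s^*$, and $|U|\le n'$ with probability at least $3/4$. The updates passed to the copy are independent of its own randomness, so Lemma 3.5 applies. Each copy thus succeeds with constant probability.

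*Running time.* By Lemma 2.3(b), an update causes at most one update of the copy, amortized and in expectation. Finding these updates takes $O(n')$ time, and each costs $O(n'\log^5n)$.

We maintain the Pivot run only until time $s^*$ or until its $(k+1)$-th pivot, whichever comes first. If the updated vertex $v$ is not a pivot of the run that contains it, $O(k)$ time suffices. Otherwise we recompute the run from the rank $s$ of $v$. This takes time $O(k(1+|V_s|))$, where $V_s$ is the uncovered set at time $s$ in the run without $v$.

The rank of $v$ has density at most 1 and is independent of that run. Moreover, the expectation of $\int|V_s|\,ds$ over that run equals its expected number of pivots, which is at most $k+1$. So the expected cost is $O(k^2)$. Summing over all copies proves the bound. ∎

**Proof of Corollary 1.3.** For a fixed radius, building all levels of one copy takes expected time $\sum_jO(nD_j\log^3n)=O(n^2\log^3n)$. Use $O(\log n)$ copies, and accept the radius if some candidate family has $\mathrm{top}_k\ge n-z$.

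Let $r^*$ be the largest pairwise distance, possibly zero, that is at most $2\,\mathrm{OPT}$. The optimal clusters are cliques for every radius $r\ge r^*$, so each such radius is accepted with high probability. A binary search over the sorted distances therefore finds an accepted radius of at most $r^*\le2\,\mathrm{OPT}$. ∎
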